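\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm, enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dt}{\overline{\Delta t}_c}
\newcommand{\Mb}{\overline{M}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\vv}[1]{\mathbf{#1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Sharp limits of constant sparse mass scaling:\\ rotational inertia and mesh warping}
\author{Claude}
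\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Selective mass scaling enlarges the critical time step of explicit dynamics, but the usual local methods also enlarge the moments of inertia of the body. We determine to what extent this can be avoided. We consider a free, homogeneous and isotropic elastic solid, lowest-order elements with a lumped mass, and all positive semidefinite scaling matrices that are constant in time, only couple nodes of a common element and preserve translational inertia. On uniform Cartesian meshes, we prove an explicit and asymptotically sharp lower bound on the moment of inertia that a given step adds in the worst orientation. For zero Poisson ratio, the method of Olovsson et al.\ attains it on cubic elements, and the method of Hoffmann et al.\ attains it up to the in-plane Courant step. On shape-regular quasi-uniform meshes of size $h$, preserving the moments of inertia in all orientations limits the gain in step size to the order of the fourth root of the condition number of the scaled mass, instead of its square root. If the fundamental frequency must also be kept within a factor of two, the largest step is of order $h$ on smoothly mapped meshes, but of order $\sqrt{h}$ on hexahedral meshes with uniformly warped faces.
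\end{abstract}

\section{Introduction and background}
Explicit finite element codes are the standard tool for simulating impact, crash and forming processes. Their cost is governed by a stability condition. For the central difference method without damping, the step may not exceed
\begin{equation}
\label{eq: cfl}
\Delta t_c=\frac{2}{\omega_n},
\end{equation}
where $\omega_n^2$ is the largest generalized eigenvalue of the stiffness and lumped mass matrices $(K,M)$. \emph{Selective mass scaling} relaxes this condition by replacing $M$ with $\Mb=M+E$, where $E$ is positive semidefinite and small on the motions that matter. The inverse of $\Mb$ is in general dense, so no domain of dependence argument restricts the new step $\dt$.

Taking $E$ proportional to $K$ \cite{macek,olovsson} leaves infinitesimal rigid motions untouched, but such a matrix must be updated when the body turns. The local methods of Olovsson et al.\ \cite{olovsson} and of Hoffmann et al.\ \cite{hoffmann}, in the form given in \cite{vsb}, treat the three displacement components alike and are assembled only once. They preserve translational inertia and add rotational inertia. The same side effect occurs for the thickness scaling of solid-shell elements \cite{cocchetti}. Tkachuk and Bischoff derived variational scalings that can preserve rotational inertia as well \cite{tb13} and formulated optimality criteria for mass scaling \cite{tb14}. Stoter et al.\ \cite{stoter} obtained a consistent scaling by penalizing traction jumps, which enlarges the stencil.

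Our starting point is the analysis of Voet, Sande and Buffa \cite{vsb}. They proved that the methods of Olovsson et al.\ and Hoffmann et al., with parameter $\beta$, increase the step by factors of at most $\sqrt{1+8\beta/7}$ and $\sqrt{1+9\beta/2}$. Both are instances of the bound
\begin{equation}
\label{eq: vsb}
\dt\le\kappa^{1/2}\,\Delta t_c,
\end{equation}
where $\kappa$ is the condition number of the pair $(\Mb,M)$. They also described a generalization of the first method, a local projector that spares rigid rotations, and expressed the belief that the second method might be improved. This raises three questions, which concern all scalings rather than a particular one.

We answer them for a free, homogeneous and isotropic solid discretized with lowest-order elements. The scalings considered are constant in time, only couple nodes of a common element and preserve translational inertia. Below, $m$ is the mass of the body, $c_p$ is the dilatational wave speed and $m\ell^2$ is the largest added moment of inertia over all axes and orientations.
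\begin{enumerate}
\item \emph{How much rotational inertia does a given step cost?} On a uniform Cartesian mesh with edge lengths $h_1\le h_2\le h_3$, every such scaling satisfies
\begin{equation*}
4\ell^2\ge\big(c_p^2\dt^{\,2}-h_1^2\big)_++\big(c_p^2\dt^{\,2}-h_2^2\big)_+,
\end{equation*}
and the bound is asymptotically sharp (Theorems \ref{th: cartesian} and \ref{th: attained}). For zero Poisson ratio, it is an equality for the method of Olovsson et al.\ on cubic elements, and for the method of Hoffmann et al.\ as long as $h_1\sqrt{1+9\beta/2}\le h_2$.
\item \emph{Can the square root in \eqref{eq: vsb} be reached without adding rotational inertia?} It cannot. On every shape-regular quasi-uniform mesh of size $h$, we have $\dt\lesssim\ell+h\kappa^{1/4}$ (Corollary \ref{cor: fourth root}).
\item \emph{How large can the step be if no rotational inertia is added?} Suppose that the fundamental frequency must be kept within a factor of two. If the mesh is smoothly mapped in some fixed region, the step remains of order $h$. On hexahedral meshes with uniformly warped faces, the local projector reaches the optimal order $\sqrt h$. In between, a grid whose nodes are suitably displaced by a fraction $\epsilon$ of the mesh size has the optimal order $h+\sqrt{\epsilon h}$ (Theorem \ref{th: main} and Section \ref{se: cube}).
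\end{enumerate}
To our knowledge, neither these bounds nor the favorable effect of warping were known. Two of our tools come from rigidity theory. The first is that a quadratic form with zero row sums, supported on the edges of a graph, depends only on edge lengths, as in Connelly's stress energy \cite{connelly}. The second is that affine functions on overlapping point sets must coincide if they agree on an overlap that is not flat. This underlies the work of Zha and Zhang \cite{zha} on alignment matrices and of Gortler et al.\ \cite{gortler} on affine rigidity. We need quantitative forms of both facts, with matching powers of the warping.

The article is organized as follows. Section \ref{se: scaling} defines the class of scalings and then treats Cartesian meshes (Section \ref{se: cartesian}) and general meshes (Section \ref{se: general}), each after some preliminaries. Section \ref{se: examples} works out two examples and Section \ref{se: conclusion} concludes.

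\section{Mass scaling and rotational inertia}
\label{se: scaling}
Let $\Omega\subset\mathbb{R}^3$ be a bounded connected Lipschitz domain with a traction-free boundary. The density $\rho>0$ and the Lam\'e parameters $\lambda_L\ge0$, $\mu_L>0$ are constant. Thus $m=\rho|\Omega|$, $\rho c_p^2=\lambda_L+2\mu_L$, and the Poisson ratio $\nu\in[0,1/2)$ satisfies $\lambda_L/(\lambda_L+2\mu_L)=\nu/(1-\nu)$. The domain is covered by a conforming mesh of linear tetrahedra or trilinear hexahedra with nodes $\vv p_i$.

We identify a continuous function $f$ with its vector of nodal values $f_i$ and write $f_h$ for the interpolant. For a real symmetric matrix $A$, we set $A[u,v]=u^*Av$ and $A[u]=A[u,u]$. The Euclidean and Frobenius norms are denoted $|\cdot|$, and the $L^2(\Omega)$ norm is denoted $\|\cdot\|$. A subscript restricts the latter to a subdomain. The stiffness matrix is integrated exactly:
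\begin{equation*}
K[\vv u]=\int_\Omega W(\nabla\vv u_h),\qquad W(X)=\lambda_L(\tr X)^2+2\mu_L|\sym X|^2.
\end{equation*}
The lumped mass matrix $M=I_3\otimes\rM$ shares the mass $m_e$ of each element equally among its nodes. The eigenvalues $\lambda_k=\omega_k^2$ of $(K,M)$ are numbered in ascending order, and an overline refers to $(K,\Mb)$. The first six vanish, so the fundamental frequency is $\omega_7$. By \eqref{eq: cfl}, $\dt$ is the largest number such that
\begin{equation}
\label{eq: stability}
\dt^{\,2}\,K[\vv u]\le4\,\Mb[\vv u]\qquad\text{for all }\vv u\in\mathbb{C}^n.
\end{equation}

\begin{definition}[Admissible scaling]
A symmetric matrix $E\succeq0$ is \emph{admissible} if it annihilates rigid translations and only couples nodes that belong to a common element. It is \emph{local} if, in addition, it is assembled from positive semidefinite element matrices.
\end{definition}

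For an admissible scaling, the smallest eigenvalue of $(\Mb,M)$ is $1$. Hence the condition number $\kappa$ of this pair is its largest eigenvalue, and \eqref{eq: vsb} follows from $\Mb\preceq\kappa M$. Given a unit vector $\vv a$, we define the \emph{scalar block} $\rE=(\vv a\otimes I)^TE(\vv a\otimes I)$, so that $\rE[f]=E[f\vv a]$. It satisfies $0\preceq\rE\preceq\kappa\rM$ and has zero row sums. Therefore
\begin{equation}
\label{eq: edges}
\rE[f]=-\frac12\sum_{i,j}\rE_{ij}|f_i-f_j|^2.
\end{equation}

Suppose that the body has been turned by a rotation $R$ and spins with unit angular velocity $\vv w$. Up to a translation, its velocity field is $\vv w\times R\vv x$. If $E$ is not updated during the motion, the moment of inertia is increased by $E[\vv w\times R\vv x]$.

\begin{definition}[Added radius of gyration]
The \emph{added radius of gyration} $\ell\ge0$ of an admissible scaling is given by
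\begin{equation*}
m\ell^2=\max\{E[\vv w\times R\vv x]\colon R\in SO(3),\ |\vv w|=1\}.
\end{equation*}
\end{definition}

\begin{lemma}
\label{lem: inertia}
Let $E$ be admissible and let $(\vv a_1,\vv a_2)$ and $(\vv b_1,\vv b_2)$ be orthonormal pairs. Then
\begin{equation*}
E[(\vv b_1\cdot\vv x)\vv a_1]+E[(\vv b_2\cdot\vv x)\vv a_2]\le m\ell^2.
\end{equation*}
In particular, $\ell=0$ if and only if $E$ annihilates all affine fields. If $E=I_3\otimes\rE$, then $m\ell^2$ is the sum of the two largest eigenvalues of the $3\times3$ matrix $(\rE[x_a,x_b])_{a,b}$.
\end{lemma}
\begin{proof}
Let $\vv w=\vv a_1\times\vv a_2$ and let $R_\pm$ be the rotations with $R_\pm\vv b_1=-\vv a_2$ and $R_\pm\vv b_2=\pm\vv a_1$. Then
\begin{equation*}
\vv w\times R_\pm\vv x=(\vv b_1\cdot\vv x)\vv a_1\pm(\vv b_2\cdot\vv x)\vv a_2,
\end{equation*}
and the inequality follows by averaging over the two signs. Conversely, every pair $(\vv w,R)$ arises in this way. If $E=I_3\otimes\rE$, then $E[\vv w\times R_\pm\vv x]=\rE[\vv b_1\cdot\vv x]+\rE[\vv b_2\cdot\vv x]$, and maximizing over $(\vv b_1,\vv b_2)$ gives the last claim.
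\end{proof}

Our upper bounds on the step do not assume the form $I_3\otimes\rE$. All the scalings that attain them do have this form, so their critical step is the same in every orientation of the body.

\subsection{Cartesian meshes}
\label{se: cartesian}
\subsubsection{Preliminaries}
In this section, $\Omega$ is a box with a corner at the origin, divided into equal hexahedra with edge lengths $h_1\le h_2\le h_3$ along the coordinate axes. The aspect ratios are arbitrary. Let $\hat{\vv x}\in[-1,1]^3$ be the reference coordinates of an element $e$. The functions $\phi_S=\prod_{a\in S}\hat x_a$, for $S\subseteq\{1,2,3\}$, form a basis of the trilinear functions. By parity, this basis diagonalizes each of the following forms, and
\begin{equation}
\label{eq: modes}
\rM_e[\phi_S]=m_e,\qquad\rho\|\phi_S\|_e^2=3^{-|S|}m_e,\qquad
\frac{\rho h_a^2}{4}\|\partial_a\phi_S\|_e^2=
\begin{cases}3^{1-|S|}m_e&\text{if }a\in S,\\0&\text{otherwise.}\end{cases}
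\end{equation}
Since $|S|3^{1-|S|}\le1$, summing over the elements gives
\begin{equation}
\label{eq: inverse}
\rho\|\vv u_h\|^2\le M[\vv u],\qquad\frac\rho4\sum_{a=1}^3h_a^2\|\partial_a\vv u_h\|^2\le M[\vv u].
\end{equation}
With $t_+=\max\{t,0\}$, we define
\begin{equation*}
\Phi(\tau)=(\tau^2-h_1^2)_++(\tau^2-h_2^2)_+.
\end{equation*}
This function vanishes on $[0,h_1]$ and is strictly increasing on $[h_1,\infty)$.

\subsubsection{The smallest added inertia}
The lower bound comes from folding a linear field along the mesh planes. The folded field has a high frequency, yet it receives the same added mass as the linear one.

\begin{theorem}
\label{th: cartesian}
On a uniform Cartesian mesh, every admissible scaling satisfies
\begin{equation}
\label{eq: cartesian}
4\ell^2\ge\Phi(c_p\dt).
\end{equation}
In particular, $\ell=0$ implies $\dt\le h_1/c_p$.
\end{theorem}
\begin{proof}
Fix a coordinate direction $\vv e_a$ and let $z$ take the value $(-1)^qh_a/2$ at the nodes of the plane $x_a=qh_a$. For two nodes of a common element, the differences of $z$ and of $x_a$ have the same modulus. Thus \eqref{eq: edges} gives $E[z\vv e_a]=E[x_a\vv e_a]$. On each element, $\nabla(z_h\vv e_a)=\pm\vv e_a\vv e_a^T$, so $K[z\vv e_a]=mc_p^2$. Moreover, $M[z\vv e_a]=mh_a^2/4$. From \eqref{eq: stability} and $E\succeq0$, we obtain
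\begin{equation*}
4E[x_a\vv e_a]\ge m\big(c_p^2\dt^{\,2}-h_a^2\big)_+.
\end{equation*}
We add these inequalities for $a=1,2$ and apply Lemma \ref{lem: inertia}.
\end{proof}

To attain the bound, we use an anisotropic version of the micro-inertia term discussed in \cite{askes}. For $\tau\ge h_1$, set $d_a=\max\{\tau,h_a\}$ and define
\begin{equation*}
E_\tau[\vv u]=\frac\rho4\sum_{a=1}^3(d_a^2-h_a^2)\|\partial_a\vv u_h\|^2,\qquad
\Theta(\tau)^2=1+\frac{\nu}{1-\nu}\left(\frac{\tau^2}{d_2^2}+\frac{\tau^2}{d_3^2}\right)\le\frac{1+\nu}{1-\nu}.
\end{equation*}

\begin{theorem}
\label{th: attained}
Consider a uniform Cartesian mesh and let $\tau\ge h_1$.
\begin{enumerate}[noitemsep]
\item The local scaling $E_\tau$ satisfies $4\ell^2=\Phi(\tau)$ and $\tau/\Theta(\tau)\le c_p\dt\le\tau$. If $\nu=0$, it gives equality in \eqref{eq: cartesian}.
\item Let $\nu\in[0,1/2)$ and let the mesh of a fixed box be refined with $h_2/h_1$, $h_3/h_1$ and $\tau/h_1>1$ fixed. Then there are local scalings with
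\begin{equation*}
c_p\dt\ge(1-O(h_1))\,\tau\qquad\text{and}\qquad4\ell^2\le(1+O(h_1^{1/2}))\,\Phi(\tau).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
For $E_\tau$, the $3\times3$ matrix of Lemma \ref{lem: inertia} is diagonal with entries $m(\tau^2-h_a^2)_+/4$. Hence $4\ell^2=\Phi(\tau)$, and Theorem \ref{th: cartesian} gives $c_p\dt\le\tau$. By \eqref{eq: inverse},
\begin{equation}
\label{eq: scaled inverse}
\frac\rho4\sum_ad_a^2\|\partial_a\vv u_h\|^2\le(M+E_\tau)[\vv u].
\end{equation}
Since $d_a\ge d_1=\tau$, the Cauchy--Schwarz inequality yields
\begin{equation*}
W(X)\le\Big(\lambda_L\sum_ad_a^{-2}+2\mu_L\tau^{-2}\Big)\sum_ad_a^2|X\vv e_a|^2=\frac{\rho c_p^2\Theta(\tau)^2}{\tau^2}\sum_ad_a^2|X\vv e_a|^2.
\end{equation*}
Together with \eqref{eq: scaled inverse}, this proves the first part.

For the second part, let $N(X)=(\tr X)^2-\tr(X^2)$ be the null Lagrangian that appears in Korn's first inequality. We have
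\begin{equation*}
W(X)=\mu_L|X|^2+(\lambda_L+\mu_L)\tr(X^2)+\lambda_LN(X)\le\rho c_p^2|X|^2+\lambda_LN(X).
\end{equation*}
Let $\chi=\min\{1,h_1^{-1/2}\dist(\cdot,\partial\Omega)\}$ and $\Sigma=\{\chi<1\}$. Integration by parts gives
\begin{equation*}
\int_\Omega\chi N(\nabla\vv v)=-\int_\Omega\nabla\chi\cdot\big(\vv v\dv\vv v-(\nabla\vv v)\vv v\big)
\end{equation*}
for smooth $\vv v$, and by density for $\vv v\in H^1(\Omega)^3$. Both $1-\chi$ and $\nabla\chi$ vanish almost everywhere outside $\Sigma$, and $|\nabla\chi|\le h_1^{-1/2}$. Hence, with $C$ depending only on the material,
\begin{equation*}
\frac{\tau^2}{4c_p^2}K[\vv u]\le\frac{\rho\tau^2}{4}\|\nabla\vv u_h\|^2+C\tau^2\|\nabla\vv u_h\|_\Sigma^2+C\tau^2h_1^{-1}\|\vv u_h\|^2.
\end{equation*}
Define the local scaling $E[\vv u]=E_\tau[\vv u]+C\tau^2\|\nabla\vv u_h\|_\Sigma^2$. By \eqref{eq: inverse} and \eqref{eq: scaled inverse}, the right-hand side is at most $(1+O(h_1))\Mb[\vv u]$. The new term increases $\ell^2$ by $O(\tau^2|\Sigma|)=O(h_1^{5/2})$, whereas $\Phi(\tau)$ is a fixed positive multiple of $h_1^2$.
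\end{proof}

\subsubsection{Methods of [Olovsson et al., 2005] and [Hoffmann et al., 2023]}
In the normalization of \cite{vsb}, the element matrices of these two methods are $I_3\otimes\rE_e$ with, respectively,
\begin{equation*}
\rE_e=\frac{\beta m_e}{7}\Big(I_8-\frac18\vv 1\vv 1^T\Big)\qquad\text{and}\qquad
\rE_e=\frac{\beta m_e}{32}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes G.
\end{equation*}
Here $G$ is the circulant matrix with first row $(4,2,1,2)$, which acts on the cyclically ordered nodes of a face. The $2\times2$ factor acts in the thickness direction $\vv e_1$.

\begin{corollary}
\label{cor: methods}
Consider either the method of Olovsson et al.\ with $h_1=h_2=h_3$ and $\tau=h_1\sqrt{1+8\beta/7}$, or the method of Hoffmann et al.\ with $\tau=h_1\sqrt{1+9\beta/2}\le h_2$. No admissible scaling with the same or a smaller value of $\ell$ has a critical step more than $\Theta(\tau)$ times that of the method. If $\nu=0$, both methods give equality in \eqref{eq: cartesian}.
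\end{corollary}
\begin{proof}
The basis $\phi_S$ diagonalizes both element matrices. For the first method, $\rE_e[\phi_S]=\frac87\beta m_e$ whenever $S\ne\emptyset$. By \eqref{eq: modes}, the corresponding value for $E_\tau$ is $\frac87\beta m_e|S|3^{1-|S|}$. Thus $E\succeq E_\tau$, and the two forms agree on affine fields.

The matrix $G$ has the eigenvalues $9$, $3$, $3$ and $1$ on the nodal values of $1$, $\hat x_2$, $\hat x_3$ and $\hat x_2\hat x_3$. For the second method, $\rE_e[\phi_S]$ therefore equals $\frac92\beta m_e3^{1-|S|}$ if $1\in S$ and vanishes otherwise. Thus $E=E_\tau$.

In both cases $4\ell^2=\Phi(\tau)$ and $c_p\dt\ge\tau/\Theta(\tau)$. By Theorem \ref{th: cartesian}, every admissible scaling with $4\ell^2\le\Phi(\tau)$ has $c_p\dt\le\tau$.
\end{proof}

The constants $8\beta/7$ and $9\beta/2$ of \cite{vsb} thus measure the rotational inertia that the methods add. Under the assumptions of Corollary \ref{cor: methods}, changing the weights of the other element modes can improve the step by a factor of at most $\Theta(\tau)$.

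\subsection{General meshes}
\label{se: general}
\subsubsection{Preliminaries}
From now on we consider a \emph{regular} family of meshes, that is, a shape-regular and quasi-uniform one. Precisely, there is a constant $C_0$ such that the map $F_e$ from the reference element to each element satisfies
\begin{equation*}
C_0^{-1}h|\hat{\vv x}-\hat{\vv y}|\le|F_e(\hat{\vv x})-F_e(\hat{\vv y})|\le C_0h|\hat{\vv x}-\hat{\vv y}|.
\end{equation*}
All statements hold for sufficiently small $h$. This threshold and the constants hidden in $\lesssim$ and $\asymp$ may depend on $\Omega$, the material, $C_0$ and the fixed data $B$, $\zeta$ of Definition \ref{def: layered}. They never depend on $h$, the scaling or the parameter $\epsilon$.

We use the following standard facts (see e.g.\ \cite{brennerscott}). Each node belongs to a bounded number of elements, and interpolation reproduces affine functions. If $u^e$ denotes the nodal values of $u$ on $e$ and $f\in C^2(\mathbb{R}^3)$, then
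\begin{equation}
\label{eq: standard}
\rM[u]\asymp\|u_h\|^2,\qquad\|\nabla u_h\|_e^2\asymp h\min_{t}|u^e-t\vv 1|^2,\qquad\|\nabla(f-f_h)\|_{L^\infty}\lesssim h\|D^2f\|_{L^\infty}.
\end{equation}
With $\vv r$ ranging over the infinitesimal rigid motions, Korn's inequalities give
\begin{equation}
\label{eq: korn}
\min_{\vv r}\|\vv u_h-\vv r\|_{H^1}^2\lesssim K[\vv u]\lesssim\|\nabla\vv u_h\|^2\lesssim K[\vv u]+M[\vv u].
\end{equation}
They also give $K[\vv u]\ge\mu_L\|\nabla\vv u_h\|^2$ if $\vv u_h$ vanishes on $\partial\Omega$. In particular, $\omega_7\asymp1$ and $\Delta t_c\asymp h$. Since $M$ is well conditioned, $\kappa$ has the same order as the condition number of $\Mb$.

The first lemma shows that the fundamental frequency limits the condition number. The second shows that a scaling with little added inertia is small on smooth fields, whether or not it is local.

\begin{lemma}
\label{lem: kappa}
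If $E$ is admissible, $\ell\le1$ and $\overline\omega_7\ge\omega_7/2$, then $\kappa\lesssim h^{-2}$.
\end{lemma}
\begin{proof}
Given $\vv u$, let $\vv r=\vv b+\vv w\times\vv x$ be its $\Mb$-orthogonal projection onto the rigid motions. Then
\begin{equation*}
M[\vv u-\vv r]\le\Mb[\vv u-\vv r]\le\overline\omega_7^{\,-2}K[\vv u]\lesssim h^{-2}M[\vv u].
\end{equation*}
Hence $M[\vv r]\lesssim h^{-2}M[\vv u]$. Moreover, $E[\vv r]\le m\ell^2|\vv w|^2\lesssim M[\vv r]$. It follows that $\Mb[\vv u]\le2\Mb[\vv u-\vv r]+2\Mb[\vv r]\lesssim h^{-2}M[\vv u]$.
\end{proof}

\begin{lemma}
\label{lem: smooth}
Let $\rE$ be a scalar block of an admissible scaling and let $L^2=\ell^2+\kappa h^4$. Then $\sum_{i,j}|\rE_{ij}|\lesssim\kappa$. Moreover, every $f\in C_c^\infty(\mathbb{R}^3)$ satisfies $\rE[f]\le C_fL^2$, with $C_f$ independent of $h$ and of the scaling.
\end{lemma}
\begin{proof}
The matrix $\rE$ has $O(h^{-3})$ nonzero entries, and $2|\rE_{ij}|\le\rE_{ii}+\rE_{jj}\lesssim\kappa h^3$. This proves the first claim. For a wave vector $\bm\xi$, we use $|\cos t-1+t^2/2|\le t^4/24$, identity \eqref{eq: edges} and Lemma \ref{lem: inertia} to get
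\begin{equation*}
\rE[e^{\mathrm i\bm\xi\cdot\vv x}]=\sum_{i,j}\rE_{ij}\cos\big(\bm\xi\cdot(\vv p_i-\vv p_j)\big)=\rE[\bm\xi\cdot\vv x]+O(\kappa h^4|\bm\xi|^4)\lesssim L^2(|\bm\xi|^2+|\bm\xi|^4).
\end{equation*}
Since $\rE[\cdot]^{1/2}$ is a seminorm, Fourier inversion gives $\rE[f]^{1/2}\lesssim L\int(|\bm\xi|+|\bm\xi|^2)|\hat f(\bm\xi)|\,d\bm\xi$.
\end{proof}

\subsubsection{Layered meshes}
The proof of Theorem \ref{th: cartesian} used flat layers of nodes. We now allow layers that are curved, approximate and present in only part of the body.

\begin{definition}[Layered meshes]
\label{def: layered}
Let $\epsilon=\epsilon(h)\in[0,1]$. A regular family is \emph{$\epsilon$-layered} if there are an open ball $B\subset\Omega$ and a function $\zeta\in C^\infty(B)$ with nonvanishing gradient, both independent of $h$, with the following property. The nodes in $B$ carry integer labels $q_i$ such that $|\zeta(\vv p_i)-q_ih|\le\epsilon h$, and $|q_i-q_j|\le1$ for nodes of a common element.
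\end{definition}

We call a family \emph{smoothly mapped} if, in some fixed ball, its nodes are the image of a uniform grid under a fixed smooth diffeomorphism and each element takes its nodes from one grid cell. Such a family is $0$-layered, with $\zeta$ a component of the inverse map. At the other extreme, every regular family is $1$-layered: if $Dh$ bounds the element diameters, take $\zeta=x_1/D$ and $q_i=\lfloor\zeta(\vv p_i)/h\rfloor$.

\begin{theorem}
\label{th: layered}
On an $\epsilon$-layered family, every admissible scaling satisfies
\begin{equation*}
\dt\lesssim\ell+h+h(\epsilon^2\kappa)^{1/4}+h^2\kappa^{1/2}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix a unit vector $\vv a$, with scalar block $\rE$, and a nonzero $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$. We test \eqref{eq: stability} with $f\vv a$, where
\begin{equation*}
f=\chi e^{\mathrm i\sigma\zeta},\qquad0<\theta:=\sigma h\le c_0\le1.
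\end{equation*}

We first bound the stiffness from below. Since $|\nabla f|^2=|\nabla\chi|^2+\sigma^2\chi^2|\nabla\zeta|^2$, we have $\|\nabla f\|\gtrsim1+\sigma$. By \eqref{eq: standard}, $\|\nabla(f-f_h)\|\lesssim h(1+\sigma)^2\le(h+c_0)(1+\sigma)$. For small $h$, the interpolant $f_h$ vanishes on $\partial\Omega$. Thus, for a sufficiently small fixed $c_0$,
\begin{equation}
\label{eq: test stiffness}
K[f\vv a]\gtrsim1+\sigma^2,\qquad M[f\vv a]\le m.
\end{equation}

We now bound the added mass. For nodes of a common element that lie in $B$, let
\begin{equation*}
\eta_i=\zeta_i-q_ih,\qquad t_{ij}=\frac{\zeta_i-\zeta_j}{h},\qquad s_{ij}=\frac{\eta_i-\eta_j}{h}.
\end{equation*}
Then $t_{ij}-s_{ij}\in\{0,\pm1\}$, $|s_{ij}|\le2\epsilon$ and
\begin{equation}
\label{eq: cosine sum}
\rE[f]=\sum_{i,j}\rE_{ij}\chi_i\chi_j\cos(\theta t_{ij}).
\end{equation}
The even function $\psi(t)=\cos(\theta t)-1+\theta^2t^2/2$ and its first two derivatives are $O(\theta^4)$ on $[-3,3]$. Let $b_1=\psi(1)$ and $b_2=\psi'(1)-2\psi(1)$. For each $d\in\{0,\pm1\}$, the function
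\begin{equation*}
s\mapsto\psi(d+s)-b_1(d+s)^2-b_2(d+s)s
\end{equation*}
vanishes at $s=0$ together with its first derivative. Its second derivative is $O(\theta^4)$ for $|s|\le2$. Consequently,
\begin{equation}
\label{eq: hermite}
\cos(\theta t_{ij})=1-\Big(\frac{\theta^2}{2}-b_1\Big)t_{ij}^2+b_2t_{ij}s_{ij}+O(\theta^4\epsilon^2).
\end{equation}
For any real nodal function $g$, expanding the product gives
\begin{equation}
\label{eq: commutator}
\sum_{i,j}\rE_{ij}\chi_i\chi_j(\zeta_i-\zeta_j)(g_i-g_j)=2\rE[\chi,\chi\zeta g]-2\rE[\chi\zeta,\chi g].
\end{equation}
Lemma \ref{lem: smooth} applies to $\chi$, $\chi\zeta$ and $\chi\zeta^2$. In addition, $\rE\preceq\kappa\rM$ gives $\rE[\chi\eta]+\rE[\chi\zeta\eta]\lesssim\kappa\epsilon^2h^2$. By the Cauchy--Schwarz inequality, \eqref{eq: commutator} is $O(L^2)$ for $g=\zeta$ and $O(L\kappa^{1/2}\epsilon h)$ for $g=\eta$. We insert \eqref{eq: hermite} in \eqref{eq: cosine sum} and bound the remainder with $\sum|\rE_{ij}|\lesssim\kappa$. This yields
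\begin{equation*}
\rE[f]\lesssim L^2+\sigma^2L^2+(\sigma L)(\kappa^{1/2}\epsilon\theta^3)+\kappa\epsilon^2\theta^4\lesssim(1+\sigma^2)L^2+\kappa\epsilon^2\theta^4.
\end{equation*}
By \eqref{eq: stability} and \eqref{eq: test stiffness}, it follows that
\begin{equation*}
\dt^{\,2}\lesssim\sigma^{-2}+\ell^2+\kappa h^4+\kappa\epsilon^2h^4\sigma^2.
\end{equation*}
The choice $\sigma=c_0h^{-1}(1+\epsilon^2\kappa)^{-1/4}$ concludes the proof.
\end{proof}

\begin{corollary}
\label{cor: fourth root}
On every regular family, every admissible scaling satisfies $\dt\lesssim\ell+h\kappa^{1/4}$.
\end{corollary}
\begin{proof}
If $h\kappa^{1/4}\le1$, then $h^2\kappa^{1/2}\le h\kappa^{1/4}$ and we apply Theorem \ref{th: layered} with $\epsilon=1$. Otherwise, we test \eqref{eq: stability} with $x_1\vv e_1$, which gives $\dt\lesssim1+\ell$.
\end{proof}

When $\ell=0$, multiplying the step by $s$ therefore requires $\kappa\gtrsim s^4$, whereas \eqref{eq: vsb} only requires $\kappa\ge s^2$. For exact layers, the same argument recovers the constant of Theorem \ref{th: cartesian}: asymptotically, the step cannot exceed the time a dilatational wave needs to cross a layer.

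\begin{corollary}
\label{cor: courant}
On a $0$-layered family, admissible scalings with $\ell=o(h)$ and $\kappa=o(h^{-2})$ satisfy
\begin{equation*}
\limsup_{h\to0}\frac{c_p\dt}{h}\le\inf_B\frac{1}{|\nabla\zeta|}.
\end{equation*}
\end{corollary}
\begin{proof}
In the proof of Theorem \ref{th: layered}, take $\theta=\pi$ instead, so that $f_i=\chi_i(-1)^{q_i}$. Now $\cos(\pi t_{ij})=1-2t_{ij}^2$ exactly, and \eqref{eq: cosine sum} and \eqref{eq: commutator} give $\rE[f]=O(L^2/h^2)=o(1)$. Also, $\rM[f]\to\rho\|\chi\|^2$. On an element whose labels lie in $\{q,q+1\}$, the function $f_h$ interpolates $(-1)^q\chi\,(1+2q-2\zeta/h)$. Hence $\nabla f_h=\pm2h^{-1}\chi\nabla\zeta+O(1)$. Since $W(\vv a\vv b^T)\ge\rho c_p^2(\vv a\cdot\vv b)^2$, inequality \eqref{eq: stability} bounds the upper limit by $\|\chi\|/\|\chi\,\vv a\cdot\nabla\zeta\|$. It remains to concentrate $\chi$ near a point of $B$ and to take $\vv a$ parallel to $\nabla\zeta$ at that point.
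\end{proof}

For local scalings of tetrahedra, the obstruction does not require layers.

\begin{corollary}
\label{cor: tets}
On every regular tetrahedral family, every local scaling satisfies $\dt\lesssim\ell+h$.
\end{corollary}
\begin{proof}
The element matrices are positive semidefinite and their sum annihilates translations, so each of them does. Thus $\rE[f]=\sum_eA_e[\nabla f_h|_e]$ for some $3\times3$ matrices $A_e\succeq0$. By Lemma \ref{lem: inertia}, $\sum_e\tr A_e=\sum_a\rE[x_a]\le3m\ell^2$. Hence $\rE[f]\le3m\ell^2\|\nabla f_h\|_{L^\infty}^2$. For $f=\chi e^{\mathrm i\sigma x_1}$ with $\sigma=c_0/h$, this is $O(\ell^2/h^2)$. The claim follows from \eqref{eq: stability} and \eqref{eq: test stiffness}.
\end{proof}

\subsubsection{Warped meshes}
We now construct scalings that attain these bounds. Let $n_e$ be the number of nodes of an element. Let $\rP_e$ and $\rQ_e$ be the orthogonal projectors of $\mathbb{R}^{n_e}$ whose kernels are the nodal values of the constant and of the affine functions, respectively. We assemble $\rP$ and $\rQ$ from $\frac{m_e}{n_e}\rP_e$ and $\frac{m_e}{n_e}\rQ_e$ and set
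\begin{equation}
\label{eq: projector}
E=\alpha P+\beta Q,\qquad P=I_3\otimes\rP,\quad Q=I_3\otimes\rQ,\qquad\alpha,\beta\ge0.
\end{equation}
On hexahedra and up to a constant factor, $P$ is the scaling of Olovsson et al.\ and $Q$ is the generalized projector of \cite[Section 2.2.5]{vsb} for the affine modes. The range of $\rQ_e$ is spanned by the hourglass vectors of Flanagan and Belytschko \cite{flanagan}.

The kernel of $\rQ$ consists of the continuous functions that are affine on each element. Such a function can have a kink across a flat face, but not across a warped one. In the terminology of \cite{zha,gortler}, $\rQ$ is an alignment matrix and a mesh with warped faces is affinely rigid.

\begin{definition}[Warped meshes]
Let $\epsilon=\epsilon(h)\in(0,1]$. A face of a hexahedron is \emph{$\epsilon$-warped} if its four nodes lie in no slab of width less than $\epsilon h$; i.e.
\begin{equation*}
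\max_{i,j}|\vv g\cdot(\vv p_i-\vv p_j)|\ge\epsilon h|\vv g|\qquad\text{for all }\vv g\in\mathbb{R}^3.
\end{equation*}
A regular hexahedral family is \emph{$\epsilon$-warped} if the elements containing any given node are connected to one another through $\epsilon$-warped faces between them. This holds if all interior faces are $\epsilon$-warped. The family is \emph{uniformly warped} if $\epsilon>0$ can be chosen independently of $h$. By convention, every regular family is $0$-warped.
\end{definition}

\begin{lemma}
\label{lem: interpolation}
There is a constant $H_0>0$, depending only on $\Omega$, such that on an $\epsilon$-warped family with $\epsilon>0$, every nodal function $u$ satisfies
\begin{equation*}
H^2\|\nabla u_h\|^2\lesssim\rM[u]+\frac{H^4}{\epsilon^2h^4}\,\rQ[u]\qquad\text{for }h\le H\le H_0.
\end{equation*}
\end{lemma}
\begin{proof}
Let $r_e=\rQ_eu^e$, so that $\rQ[u]\asymp h^3\sum_e|r_e|^2$. The vector $u^e-r_e$ contains the nodal values of an affine function, whose gradient we call $\vv g_e$. By \eqref{eq: standard}, $\|\nabla u_h-\vv g_e\|_e^2\lesssim h|r_e|^2$. If $e$ and $e'$ share an $\epsilon$-warped face, the difference of their affine functions equals $r_{e'}-r_e$ at the four nodes of the face. Therefore
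\begin{equation*}
\epsilon h|\vv g_e-\vv g_{e'}|\le2(|r_e|+|r_{e'}|).
\end{equation*}
As is customary for piecewise polynomials (see e.g.\ \cite{brenner}), we pass to a continuous field. We assign to each node the gradient $\vv g_e$ of one element containing it and call $\vv g_h$ the interpolant of these values. Following a chain of warped faces, we obtain for each node $\vv p_i$ of $e$
\begin{equation*}
|\vv g_h(\vv p_i)-\vv g_e|\lesssim\frac{1}{\epsilon h}\sum_{e'\ni\vv p_i}|r_{e'}|.
\end{equation*}
Summing over the elements gives
\begin{equation}
\label{eq: recovered}
\|\nabla u_h-\vv g_h\|^2+h^2\|\nabla\vv g_h\|^2\lesssim\epsilon^{-2}h\sum_e|r_e|^2\lesssim\epsilon^{-2}h^{-2}\rQ[u].
\end{equation}

By the uniform cone property of Lipschitz domains, there is $H_0>0$ such that $\Omega$ is a finite union of sets $\Omega_j$ of the following kind. For three linearly independent unit vectors $\vv d$, depending on $j$, we have $\vv x+t\vv d\in\Omega$ for all $\vv x\in\Omega_j$ and $0\le t\le H_0$. For such a direction and almost every $\vv x\in\Omega_j$,
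\begin{equation*}
H\,\vv d\cdot\vv g_h(\vv x)=u_h(\vv x+H\vv d)-u_h(\vv x)-\int_0^H\Big(\vv d\cdot(\nabla u_h-\vv g_h)+(H-t)\,\vv d^T(\nabla\vv g_h)\vv d\Big)(\vv x+t\vv d)\,dt.
\end{equation*}
We take $L^2(\Omega_j)$ norms and sum over the directions and over $j$. This gives
\begin{equation*}
H\|\vv g_h\|\lesssim\|u_h\|+H\|\nabla u_h-\vv g_h\|+H^2\|\nabla\vv g_h\|.
\end{equation*}
By the triangle inequality, $H\|\nabla u_h\|$ satisfies the same bound. The claim follows from \eqref{eq: recovered} and $H\ge h$.
\end{proof}

\begin{theorem}
\label{th: warped}
On an $\epsilon$-warped family with $0\le\epsilon\le1$, the local scaling \eqref{eq: projector} with $\beta\le h^{-2}$ satisfies
\begin{equation*}
\dt\gtrsim h\big(1+\alpha^{1/2}+(\epsilon^2\beta)^{1/4}\big),\qquad\kappa\le1+\alpha+\beta,\qquad\ell\lesssim h\alpha^{1/2}.
\end{equation*}
Moreover, $0\le\lambda_k/\overline\lambda_k-1\lesssim(\alpha+\beta)h^2\lambda_k$ for all $k\ge7$.
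\end{theorem}
\begin{proof}
By \eqref{eq: standard}, $P[\vv u]\asymp h^2\|\nabla\vv u_h\|^2$. Since $Q\preceq P\preceq M$ and $Q$ annihilates affine fields, the bounds on $\kappa$ and $\ell$ follow. We also get $\Mb\succeq(1+\alpha)P$, and hence $\dt\gtrsim h(1+\alpha)^{1/2}$.

Let $H=h(\epsilon^2\beta)^{1/4}$. For small $h$, we have $H\le h^{1/2}\le H_0$. If $H\ge h$, Lemma \ref{lem: interpolation} applied to each component gives $H^2K[\vv u]\lesssim(M+\beta Q)[\vv u]$, so $\dt\gtrsim H$. If $H<h$, this inequality is already known.

Finally, \eqref{eq: korn} gives $\Mb\preceq(1+\vartheta)M+\vartheta K$ with $\vartheta\lesssim(\alpha+\beta)h^2$. By the Courant--Fischer theorem, $1\le\lambda_k/\overline\lambda_k\le1+\vartheta(1+\lambda_k)$. We conclude with $\lambda_k\ge\lambda_7\gtrsim1$.
\end{proof}

With $\alpha=0$ and $\beta\asymp h^{-2}$, a uniformly warped family thus admits a step of order $\sqrt h$ without added inertia. The last estimate of Theorem \ref{th: warped} then only bounds the relative error of the low eigenvalues by a constant. In fact, this error tends to zero.

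To state the result, let $\vv f\in L^2(\Omega)^3$ be a load orthogonal to the rigid motions, and let $\vv y_{\vv f}$ solve the static traction-free problem for this load. Let $\Pi$ be the $L^2$ projector onto the piecewise constants and set
\begin{equation*}
\gamma_h=\sup_{\|\vv f\|=1}\Big(\min_{\vv v}\|\nabla(\vv y_{\vv f}-\vv v_h)\|+\|(I-\Pi)\nabla\vv y_{\vv f}\|\Big).
\end{equation*}
The solution operator is compact from $L^2$ to $H^1$ modulo rigid motions, so $\gamma_h\to0$ by \eqref{eq: standard} and density. If the static problem is $H^2$ regular, then $\gamma_h\lesssim h$.

\begin{theorem}
\label{th: accuracy}
On every regular family there is a constant $c_1>0$ such that, for $E=\beta Q$ and every $k\ge7$ with $\beta h^2\lambda_k\le c_1$,
\begin{equation*}
0\le\frac{\lambda_k}{\overline\lambda_k}-1\lesssim\lambda_k\gamma_h^2.
\end{equation*}
\end{theorem}
\begin{proof}
Subtracting on each element an affine field with gradient $\Pi\nabla\vv u_h$, we obtain from \eqref{eq: standard} and \eqref{eq: korn}
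\begin{equation}
\label{eq: oscillation}
Q[\vv u]\lesssim h^2\|(I-\Pi)\nabla\vv u_h\|^2\lesssim h^2K[\vv u].
\end{equation}
We may therefore choose $c_1$ so that $\beta h^2\lambda_k\le c_1$ implies $\beta Q\preceq K/(4\lambda_k)$.

Split the span of the eigenvectors of $(K,M)$ numbered $k,\dots,n$ as $V_1\oplus V_2$, where $V_1$ collects the eigenvalues that do not exceed $2\lambda_k$. For $\vv u\in V_1$, we have $K\vv u=M\vv z$ with $M[\vv z]\le2\lambda_kK[\vv u]$. Let $\vv f$ be the finite element function with $\int\vv f\cdot\vv v_h=M[\vv z,\vv v]$ for all $\vv v$. It is orthogonal to the rigid motions and $\|\vv f\|^2\lesssim M[\vv z]$. By construction, $\vv u_h$ is a Galerkin approximation of $\vv y_{\vv f}$. C\'ea's lemma and Korn's inequality provide a rigid motion $\vv r$ with $\|\nabla(\vv y_{\vv f}-\vv u_h-\vv r)\|\lesssim\gamma_h\|\vv f\|$. Since $\nabla\vv r$ is constant, $\|(I-\Pi)\nabla\vv u_h\|\lesssim\gamma_h\|\vv f\|$. By \eqref{eq: oscillation},
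\begin{equation*}
\beta Q[\vv u]\lesssim\beta h^2\lambda_k\gamma_h^2K[\vv u]\lesssim\gamma_h^2K[\vv u]\qquad\text{for }\vv u\in V_1.
\end{equation*}
The spaces $V_1$ and $V_2$ are orthogonal for both $M$ and $K$. Hence, for $\vv u=\vv u_1+\vv u_2\in V_1\oplus V_2$,
\begin{equation*}
\Mb[\vv u]\le(M+2\beta Q)[\vv u_1]+(M+2\beta Q)[\vv u_2]\le\Big(\frac1{\lambda_k}+C\gamma_h^2\Big)K[\vv u_1]+\Big(\frac{1}{2\lambda_k}+\frac{1}{2\lambda_k}\Big)K[\vv u_2].
\end{equation*}
This holds on a space of dimension $n-k+1$, so the Courant--Fischer theorem gives $1/\overline\lambda_k\le1/\lambda_k+C\gamma_h^2$. The lower bound follows from $E\succeq0$.
\end{proof}

Given any fixed number of modes, we may thus take $\beta$ to be a small multiple of $h^{-2}$. Under $H^2$ regularity, their eigenvalues change by $O(h^2)$, which is the usual order of the discretization error. This concerns the semi-discrete spectrum only. The error of the time integrator still grows with the step.

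\subsubsection{The optimal step size}
The upper and lower bounds now match. Let $T(\ell_0,\kappa_0)$ be the supremum of $\dt$ over all admissible scalings with $\ell\le\ell_0$ and $\kappa\le\kappa_0$. Let $T^*(\ell_0)$ be the supremum over all admissible scalings with $\ell\le\ell_0$ and $\overline\omega_7\ge\omega_7/2$.

\begin{theorem}
\label{th: main}
Let a regular family be $\epsilon$-layered and $c\epsilon$-warped, where $0\le\epsilon\le1$ and $c\in(0,1]$ is fixed. For $0\le\ell_0\le1$ and $1\le\kappa_0\le h^{-2}$,
\begin{equation*}
T(\ell_0,\kappa_0)\asymp\min\big\{h\kappa_0^{1/2},\ \ell_0+h+h(\epsilon^2\kappa_0)^{1/4}\big\},\qquad T^*(\ell_0)\asymp\ell_0+h+\sqrt{\epsilon h},
\end{equation*}
with constants that may also depend on $c$. Both orders are attained by local scalings of the form \eqref{eq: projector}.
\end{theorem}
\begin{proof}
The upper bound on $T$ combines \eqref{eq: vsb} with Theorem \ref{th: layered}, where $h^2\kappa^{1/2}\le h$. The upper bound on $T^*$ follows from Theorem \ref{th: layered} and Lemma \ref{lem: kappa}.

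For the lower bounds, we apply Theorem \ref{th: warped} with a sufficiently small constant $\delta\in(0,1]$. For $T$, we take $\beta=(\kappa_0-1)/2$ and $\alpha=\min\{\beta,\delta\ell_0^2h^{-2}\}$. Then $\ell\le\ell_0$, $\kappa\le\kappa_0$ and
\begin{equation*}
\dt\gtrsim h+\min\{h\kappa_0^{1/2},\ell_0\}+h(\epsilon^2\kappa_0)^{1/4}.
\end{equation*}
For $T^*$, we take $\alpha=\delta\ell_0^2h^{-2}$ and $\beta=\delta h^{-2}$. Then $\ell\le\ell_0$, $\lambda_7/\overline\lambda_7\le4$ and $\dt\gtrsim\ell_0+h+\sqrt{\epsilon h}$.
\end{proof}

Theorem \ref{th: main} applies with $\epsilon=0$ to every smoothly mapped family, and with $\epsilon=1$ to every uniformly warped family, structured or not. Section \ref{se: cube} provides the intermediate cases.

\begin{remark}
The sparsity assumption is essential for the contrast between these two cases. Suppose that the affine fit defining $\rQ_e$ uses the nodes of all elements touching $e$. Neighboring fits then share a whole element, and the proof of Lemma \ref{lem: interpolation} applies with $\epsilon\asymp1$ on every regular family. Corollary \ref{cor: fourth root}, on the other hand, survives any fixed widening of the stencil. Its proof only requires $Dh$ to bound the distance between coupled nodes.
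\end{remark}

\section{Examples}
\label{se: examples}
Both examples below are evaluated in closed form.

\subsection{A thin strip}
The benchmark of \cite[Section 3.1]{vsb} is a strip of size $200\times20\times2$ mm with $40\times5\times4$ nodes and $\nu=0.3$. Its edge lengths are $h_1=2/3$, $h_2=5$ and $h_3=200/39$ mm. Since $E_{h_1}=0$, Theorem \ref{th: attained} gives $c_p\Delta t_c\ge h_1/\Theta(h_1)$ for the unscaled problem. By Theorem \ref{th: cartesian}, every admissible scaling with $\ell=0$ therefore satisfies
\begin{equation*}
\frac{\dt}{\Delta t_c}\le\Theta(h_1)=\sqrt{1+\frac37\Big(\frac{4}{225}+\frac{169}{10000}\Big)}<1.008.
\end{equation*}
On this mesh, no such scaling gains even one percent, whatever its condition number. For the projector $\beta Q$, the bound obtained from \eqref{eq: vsb} and the element eigenvalues is $\sqrt{1+\beta}$.

The method of Hoffmann et al.\ with $\beta=1$ has $\tau^2=5.5\,h_1^2\le h_2^2$ and $\Theta(\tau)<1.041$. By Corollary \ref{cor: methods}, no admissible scaling improves its step by more than $4.1\%$ without adding more rotational inertia.

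\subsection{A perturbed cube}
\label{se: cube}
Let $\Omega=(0,1)^3$, $h=1/J$ and $0\le\epsilon\le1/40$. We move the grid node with index $\vv j\in\{0,\dots,J\}^3$ to
\begin{equation*}
\vv p_{\vv j}=h(\vv j+\epsilon\,\vv s(\vv j)),\qquad s_a(\vv j)=
\begin{cases}(-1)^{j_1+j_2+j_3}&\text{if }0<j_a<J,\\0&\text{otherwise.}\end{cases}
\end{equation*}
The piecewise trilinear displacement has Lipschitz constant at most $6\epsilon<1$ and keeps each side of the cube in itself. The perturbed meshes therefore form a regular family on $\Omega$, uniformly in $\epsilon$. They are $\epsilon$-layered, with $\zeta=x_1$ and the labels $j_1$.

They are also $\epsilon$-warped. Let $\epsilon>0$ and consider an interior face, say with constant index $j_1$. Given $\vv g$, let $\delta$ be the oscillation of $\vv g\cdot\vv x$ over its four nodes. The edges of the face give $|g_a|\le\delta/h+4\epsilon|\vv g|$ for $a=2,3$. The alternating sum of its nodes equals $\epsilon h\vv v$, where $|v_1|=4$ and $|v_2|,|v_3|\le4$. Since $\epsilon h|\vv g\cdot\vv v|\le2\delta$, we get $|g_1|\le\delta/(2\epsilon h)+|g_2|+|g_3|$. Hence
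\begin{equation*}
|\vv g|\le\frac{\delta}{2\epsilon h}+\frac{4\delta}{h}+16\epsilon|\vv g|\le\frac35\,\frac{\delta}{\epsilon h}+\frac25|\vv g|,
\end{equation*}
that is, $\delta\ge\epsilon h|\vv g|$. Theorem \ref{th: main} now gives $T^*(0)\asymp h+\sqrt{\epsilon h}$. The attainable gain tends to infinity exactly when $\epsilon/h\to\infty$. This includes families whose elements become cubes in the limit.

\subsection{Summary}
The following table lists the largest step among admissible scalings with $\ell=0$ and $\overline\omega_7\ge\omega_7/2$. All rows after the first refer to regular families.
\begin{center}
\begin{tabular}{lll}
\hline
Mesh & Largest step & Reference\\
\hline
Uniform Cartesian & between $h_1/(c_p\Theta(h_1))$ and $h_1/c_p$ & Theorems \ref{th: cartesian}, \ref{th: attained}\\
Smoothly mapped & $\asymp h$ & Theorem \ref{th: main}\\
Tetrahedral (local scalings only) & $\asymp h$ & Corollary \ref{cor: tets}\\
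Perturbed cube & $\asymp h+\sqrt{\epsilon h}$ & Section \ref{se: cube}\\
Uniformly warped hexahedral & $\asymp\sqrt h$ & Theorem \ref{th: main}\\
Arbitrary & $\lesssim\sqrt h$ & Lemma \ref{lem: kappa}, Corollary \ref{cor: fourth root}\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
\label{se: conclusion}
For constant scalings that preserve translational inertia and keep the sparsity of the stiffness matrix, a step beyond the Courant limit $h_1/c_p$ of a Cartesian mesh must be paid for with rotational inertia. The two ad hoc methods analyzed in \cite{vsb} already pay the minimal price in their respective regimes when $\nu=0$. Otherwise, their step is optimal for that price up to the explicit factor $\Theta$. On smoothly mapped meshes, the obstruction persists as long as the fundamental frequency is kept within a factor of two. Warped hexahedral faces remove it and allow a step of order $\sqrt h$ with exact moments of inertia.

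That step is not free. A gain $s$ without added inertia forces a condition number of order at least $s^4$. The usual estimate for conjugate gradients then predicts of the order of $s^2$ iterations per step, so a practical benefit would depend on a good preconditioner or on a factorization computed once. We have not treated scalings that are updated with the configuration, reduced integration or higher-order elements. It also remains open whether admissible scalings that are not local can reach the order $\sqrt h$, with $\ell=0$ and $\overline\omega_7\ge\omega_7/2$, on unstructured tetrahedral meshes.

\begin{thebibliography}{99}

\bibitem{askes} H. Askes, D. C. D. Nguyen and A. Tyas. Increasing the critical time step: micro-inertia, inertia penalties and mass scaling. \emph{Comput. Mech.}, 47:657--667, 2011.

\bibitem{brenner} S. C. Brenner. Poincar\'e--Friedrichs inequalities for piecewise $H^1$ functions. \emph{SIAM J. Numer. Anal.}, 41:306--324, 2003.

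\bibitem{brennerscott} S. C. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{cocchetti} G. Cocchetti, M. Pagani and U. Perego. Selective mass scaling and critical time-step estimate for explicit dynamics analyses with solid-shell elements. \emph{Comput. Struct.}, 127:39--52, 2013.

\bibitem{connelly} R. Connelly. Rigidity and energy. \emph{Invent. Math.}, 66:11--33, 1982.

\bibitem{flanagan} D. P. Flanagan and T. Belytschko. A uniform strain hexahedron and quadrilateral with orthogonal hourglass control. \emph{Int. J. Numer. Methods Eng.}, 17:679--706, 1981.

\bibitem{gortler} S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston. On affine rigidity. arXiv:1011.5553, 2010.

\bibitem{hoffmann} M. Hoffmann, A. Tkachuk, M. Bischoff and B. Oesterle. Finite element technology-based selective mass scaling for explicit dynamic analyses of thin-walled structures using solid elements. Conference paper, 2023.

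\bibitem{macek} R. W. Macek and B. H. Aubert. A mass penalty technique to control the critical time increment in explicit dynamic finite element analyses. \emph{Earthquake Eng. Struct. Dyn.}, 24:1315--1331, 1995.

\bibitem{olovsson} L. Olovsson, K. Simonsson and M. Unosson. Selective mass scaling for explicit finite element analyses. \emph{Int. J. Numer. Methods Eng.}, 63:1436--1445, 2005.

\bibitem{stoter} S. K. F. Stoter, T.-H. Nguyen, R. R. Hiemstra and D. Schillinger. Variationally consistent mass scaling for explicit time-integration schemes of lower- and higher-order finite element methods. arXiv:2201.10475, 2022.

\bibitem{tb13} A. Tkachuk and M. Bischoff. Variational methods for selective mass scaling. \emph{Comput. Mech.}, 52:563--570, 2013.

\bibitem{tb14} A. Tkachuk and M. Bischoff. Local and global strategies for optimal selective mass scaling. \emph{Comput. Mech.}, 53:1197--1207, 2014.

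\bibitem{vsb} Y. Voet, E. Sande and A. Buffa. A theoretical analysis of mass scaling techniques. arXiv:2410.23816, 2024.

\bibitem{zha} H. Zha and Z. Zhang. Spectral properties of the alignment matrices in manifold learning. \emph{SIAM Rev.}, 51:545--566, 2009.

\end{thebibliography}

\end{document}
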